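\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Binom}{\mathrm{Binom}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\begin{document}
\title{Random graph matching via iterated degree profiles:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two correlated \ER\ graphs with $n$ vertices and average degree $d$ that disagree on a fraction $\delta$ of their edges. Ding, Ma, Wu and Xu showed, using three algorithms, that the hidden vertex correspondence can be recovered efficiently if $d=\Omega(\log^2 n)$ and $\delta=O(\log^{-2}n)$, if the graphs are dense and $\delta=O(\log^{-2/3}n)$, or if they are sparse and $\delta=O(\log^{-2}d)$. We give one short proof of all three statements. A single deterministic algorithm with running time $\tilde O(nd^2+n^2)$ succeeds with probability $1-O(1/n)$ as soon as $d\ge C\log n$ and $\delta\le(\log\log n)^{-1-o(1)}$. The vertex signatures are built from Lipschitz maps, so true pairs are handled by two matrix norm bounds. Fake pairs reduce to a question about one graph, which is settled by a union bound over colorings.
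\end{abstract}

\tableofcontents

\section{Introduction}

In graph matching one is given two networks of the same size and asked to pair up their vertices so that as many edges as possible coincide. The task comes up in the de-anonymization of social networks \cite{NS09} and in the comparison of protein interaction networks \cite{SXB08}. For arbitrary inputs it is a quadratic assignment problem and is NP-hard. Much of the theory therefore concerns random inputs with a planted correspondence.

\subsection{Correlated \ER\ graphs model}

The following model goes back to \cite{PG11}. We parametrize it as in \cite{DMWX21}.

\begin{definition}[Correlated \ER\ model $\mathcal G(n,q;s)$]
Let $\pi^*$ be an unknown permutation of $[n]$. The adjacency matrices $A$ and $B$ are such that the pairs $(A_{ij},B_{\pi^*(i)\pi^*(j)})$, $i<j$, are independent. Each pair equals $(1,1)$ with probability $qs$, equals $(1,0)$ and $(0,1)$ with probability $q(1-s)$ each, and equals $(0,0)$ otherwise.
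\end{definition}

Write $d=nq$ and $\delta=1-s$. Given $A$, $B$ and $q$, we want to find $\pi^*$ exactly.

\subsection{Main Results}

Our aim is a simple proof of the main theorem of Ding, Ma, Wu and Xu.

\begin{theorem}[{\cite[Theorem 1]{DMWX21}}]\label{thm:dmwx}
Consider $\mathcal G(n,q;1-\delta)$ with $q\le q_0$. Here $q_0,c>0$ are sufficiently small constants and $C$ is a sufficiently large one.
\begin{enumerate}
\item[(i)] If $d\ge C\log^2n$ and $\delta\le c/\log^2n$, then $\pi^*$ can be recovered in time $\tilde O(nd^2+n^2)$ with probability $1-O(1/n)$.
\item[(ii)] If $q=\exp(-O(\log^{1/3}n))$ and $\delta\le c/\log^{2/3}n$, then $\pi^*$ can be recovered in polynomial time with probability $1-\exp(-\Omega(\log^{1/3}n))$.
\item[(iii)] If $C\log n\le d\le n^{1-\epsilon}$ for a constant $\epsilon>9/10$ and $\delta\le c/\log^2d$, then $\pi^*$ can be recovered in polynomial time with probability $1-O(n^{9-10\epsilon})$.
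\end{enumerate}
\end{theorem}

We prove a stronger statement that has no cases.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Consider $\mathcal G(n,q;1-\delta)$ with $q\le1/2$,
\begin{equation}\label{eq:cond}
d\ge C_0\log n\qquad\text{and}\qquad
\delta\le\frac{1}{(\log\log n)(\log\log\log n)^{12}}.
\end{equation}
Then a deterministic algorithm (Algorithm~\ref{alg:main}) with running time $O((nd^2+n^2)\log n)$ recovers $\pi^*$ with probability $1-O(1/n)$.
\end{theorem}

Theorem~\ref{thm:dmwx} follows at once. In each of its regimes $d\ge C_0\log n$ and $\delta=O((\log\log n)^{-2})$, so \eqref{eq:cond} holds for large $n$. The failure probability $O(1/n)$ is within the bounds allowed in (ii) and (iii), since the range in (iii) is empty unless $\epsilon<1$.

Like Theorem~\ref{thm:dmwx}, the result is asymptotic. Our parameters are chosen to keep the proof short. They require $n$ to be extremely large, and we make no claim about practical performance.

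\subsection{Key algorithmic ideas and techniques for analysis}

The degree profile of a vertex is the empirical distribution of the degrees of its neighbors. We record it as a vector by summing a feature map $\phi$ of the degree over the neighbors, and then repeat the construction with these vectors in place of degrees. If $W$ is the centered and normalized adjacency matrix, one round is
\[
X\longmapsto W\phi(X),
\]
where row $i$ of $X$ is the signature of vertex $i$ and $\phi$ acts on each row. Three rounds are enough. The analysis rests on three observations.
\begin{itemize}
\item \emph{True pairs.} Up to a small rounding error, $\phi$ is Lipschitz. Norm bounds on $W$ and $A-B$ then show that most vertices get nearly the same signature in both graphs.
\item \emph{Fake pairs.} By the triangle inequality, it remains to show that the signatures within \emph{one} graph are far apart. The obstacle is that $\phi(X)$ depends on $W$. However, $\phi$ takes few values, so we can afford to show that $WF$ has separated rows for \emph{every} nondegenerate candidate $F$ for $\phi(X)$.
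\item \emph{Exceptional vertices.} It suffices to match $90\%$ of the vertices, because counting common neighbors repairs the rest. The first two steps may therefore ignore a constant fraction of the vertices. This is what makes the union bound over $F$ possible.
\end{itemize}
The proof in \cite{DMWX21} bounds the tails of a distance statistic for each pair of vertices. This requires the joint law of correlated binomials, conditioning on overlapping neighborhoods, a study of high-degree vertices for dense graphs, and control of short cycles for sparse graphs. None of these is needed here. Apart from textbook inequalities, our only outside input is the standard bound $\|A-\E A\|=O(\sqrt d)$.

\subsection{Further Related Work}

\paragraph{Degree profiles and other signatures}
Ding, Fei and Wang \cite{DFW23} simplified the analysis in regime (i) and extended it to inhomogeneous graphs, with running time $O(n^3)$. Their theorem does not cover (ii) or (iii). The work closest to ours is that of Mao, Rudelson and Tikhomirov \cite{MRT21}, who tolerate $\delta\le(\log\log n)^{-6-\eta}$ for any fixed $\eta>0$ when $d\ge\log^{13}n$, in time $\tilde O(n^2)$. The plan of refining degree information in a few stages, each exponentially finer than the last, is theirs. They track the overlaps between partitions of the two graphs, and remove dependencies by random vertex splitting, sparsification and repetition. The Lipschitz features and the union bound replace these steps.

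\paragraph{Constant noise}
More elaborate arguments tolerate constant $\delta$, which our method does not. They use partition trees for sparse graphs \cite{MRT23}, tree counts \cite{MWXY23}, an iterative scheme for graphs of polynomial degree \cite{DL23}, or tree correlation tests for graphs of polylogarithmic degree \cite{CWY26}.

\paragraph{Origins of the tools}
Our iteration is a continuous form of color refinement, which is classical for random graph isomorphism \cite{BES80} and also underlies graph kernels \cite{SSLMB11} and graph neural networks. (Noisy isomorphism for such networks is the topic of the preprint \cite{NI26}, which we do not use.) Propagating a perturbation through a Lipschitz iteration by operator norms is familiar from approximate message passing \cite{GJ21,IS24}. In the noiseless setting, Isaev et al.\ \cite{IMMPTZ26} analyze color refinement on random regular graphs by combining anti-concentration with a union bound over partitions. Lemma~\ref{lmm:smallball} uses the Fourier method of Esseen \cite{Ess66} and Hal\'asz \cite{Hal77}. The last step of Lemma~\ref{lmm:noise} is the usual proof of the little Grothendieck inequality; see \cite{AN06}. The final clean-up is a variant of the procedures in \cite{LS18}, \cite[Section 5]{DMWX21} and \cite[Section 2.3]{MRT23}, and its analysis by expansion follows the idea of \cite{MRT23}.

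\subsection{Notation and Organization}

For a matrix $X$ we write $X_i$ for its $i$th row, $\|X\|$ for its operator norm and $\|X\|_F$ for its Frobenius norm. Vector norms are Euclidean. The identity matrix is $\Id$, the all-ones vector is $\ones$, and the indicator vector of a set $S$ is $\ones_S$. Logarithms are natural, implied constants are absolute, and $n$ is always assumed to exceed a suitable absolute constant. Running time counts operations on real numbers, including square roots and rounding.

Section~\ref{sec:gaussian} motivates the union bound in a Gaussian model. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:pf} its analysis. Appendix~\ref{app:aux} states the standard bounds that we quote, and Appendix~\ref{app:clean} treats the clean-up.

\section{Warm-up: Gaussian Wigner matrices}\label{sec:gaussian}

This section is informal and is not used in the proofs. Let $W$ be a symmetric matrix with $N(0,1/n)$ entries. Fix a coloring of $[n]$ with $r$ classes of equal size, and let $F$ be its $n\times r$ indicator matrix. Each row of $WF$ has law $N(0,\Id/r)$, so it lands in a given ball of small constant radius with probability at most $e^{-2r}$. The rows are almost independent. Hence the chance that $e^r$ given balls capture a constant fraction of them is $e^{-\Omega(rn)}$.

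There are only $e^{n\log r}$ colorings. So for large $r$ the conclusion holds for all of them at once, including any that was computed from $W$. One multiplication by $W$ thus turns $r$ classes into $e^r$ separated clusters.

To continue, we need to turn these clusters into orthogonal vectors again. Indicator vectors of clusters are sensitive to noise. We use instead the $p$th tensor power of a unit vector. This map has Lipschitz constant $\sqrt p$ and sends separated points to vectors with inner product $e^{-\Omega(p)}$. The last round needs $\log n$ nearly orthogonal vectors, so $p$ is about $\log\log n$. This explains the noise level in \eqref{eq:cond}.

\section{Matching algorithm for correlated \ER\ graphs}\label{sec:alg}

\subsection{Preliminary definitions}

Put $W_A=(A-q\ones\ones^\top)/\sqrt d$ and $W_B=(B-q\ones\ones^\top)/\sqrt d$. Let
\[
m=\lceil\log\log n\rceil,\qquad \ell=\lceil\log m\rceil,\qquad
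(p_1,p_2,p_3)=(\ell^7,\ \ell^2,\ m\ell).
\]
The dimensions of the signatures are $K_0=1$ and $K_t=\binom{K_{t-1}+p_t}{p_t}$. Since $K_t\le(K_{t-1}+1)^{p_t}$,
\begin{equation}\label{eq:dims}
K_1=\ell^7+1,\qquad K_2\le e^{\ell^3}=(\log n)^{o(1)},\qquad
K_3\le e^{2m\ell^4}<e^{m^2}=n^{o(1)}.
\end{equation}

For $t=1,2,3$ we define the \emph{feature map} $\phi_t:\R^{K_{t-1}}\to\R^{K_t}$ as follows. Given $x$, clip each coordinate to $[-m,m]$ and round it to the nearest multiple of $1/(mK_{t-1})$, rounding ties upward. Call the result $\bar x$, and set
\[
u(x)=\frac{(1,\bar x)}{\sqrt{1+\|\bar x\|^2}},\qquad
\phi_t(x)=\left(\binom{p_t}{\alpha}^{1/2}u(x)^\alpha\right)_{|\alpha|=p_t}.
\]
Here $u^\alpha$ runs over the $K_t$ monomials of degree $p_t$ in the coordinates of $u$. By the multinomial theorem,
\begin{equation}\label{eq:kernel}
\ip{\phi_t(x)}{\phi_t(y)}=\ip{u(x)}{u(y)}^{p_t}.
\end{equation}
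The values of $\phi_t$ are therefore unit vectors. Their number is at most $N_t=(2m^2K_{t-1}+1)^{K_{t-1}}$.

Applying $\phi_t$ to matrices row by row, define the \emph{signatures}
\begin{equation}\label{eq:sig}
\begin{aligned}
X^{(0)}&=W_A\ones, &\qquad X^{(t)}&=W_A\,\phi_t(X^{(t-1)}),\\
Y^{(0)}&=W_B\ones, &\qquad Y^{(t)}&=W_B\,\phi_t(Y^{(t-1)}),
\end{aligned}
\qquad t=1,2,3.
\end{equation}

\subsection{Matching via iterated degree profiles}

The algorithm matches each vertex to its nearest neighbor under the last signature and then corrects the errors. The candidate lists $L_i$ serve only to save time. Ties may be broken in any way, and the intermediate maps $\pi_t$ need not be permutations.

\begin{algorithm}[ht]
\caption{Graph matching via iterated degree profiles}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Graphs $A$ and $B$ on $[n]$, and the edge density $q$.
\STATE If either graph has a vertex of degree larger than $2d$, stop and report failure.
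\STATE Compute the signatures \eqref{eq:sig}.
\STATE For each $i$, let $L_i$ consist of the $\lceil n/K_3\rceil$ vertices $k$ with the smallest $\|X^{(2)}_i-Y^{(2)}_k\|$.
\STATE For each $i$, let $\pi_0(i)$ minimize $\|X^{(3)}_i-Y^{(3)}_k\|$ over $k\in L_i$.
\FOR{$t=1,\dots,\lceil\log n\rceil$}
\STATE For each $i$, let $\pi_t(i)$ maximize $\sum_jA_{ij}B_{\pi_{t-1}(j)k}$ over $k\in[n]$.
\ENDFOR
\STATE {\bfseries Output:} $\hat\pi=\pi_{\lceil\log n\rceil}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Time complexity]\label{rmk:time}
By \eqref{eq:dims}, evaluating the feature maps takes time $n^{1+o(1)}$. Each of $W_A,W_B$ is a matrix with $O(nd)$ nonzero entries plus a matrix of rank one. So a product in \eqref{eq:sig} costs $O(ndK_t)=O(nd^2+nK_t^2)=O(nd^2+n^2)$. The lists cost $O(n^2(K_2+\log n))$, and $\pi_0$ costs $O(n\lceil n/K_3\rceil K_3)=O(n^2)$. Each pass of the loop costs $O(nd^2+n^2)$, since at most $4nd^2$ triples $(i,j,k)$ contribute to the sums. The total is $O((nd^2+n^2)\log n)$.
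\end{remark}

Theorem~\ref{thm:main} follows from this remark and the next result.

\begin{theorem}[Performance guarantee of Algorithm~\ref{alg:main}]\label{thm:alg}
Assume that $q\le1/2$, that $d\ge C_0\log n$ with $C_0=2\cdot10^4$, and that $\delta\le\delta_*:=1/(m\ell^{11})$. Then $\hat\pi=\pi^*$ with probability $1-O(1/n)$.
\end{theorem}

\section{Analysis}\label{sec:pf}

From now on the assumptions of Theorem~\ref{thm:alg} are in force. We relabel $B$ so that $\pi^*$ is the identity. This is harmless because the analysis holds for every way of breaking ties between vertices. Consider three events, where $C_1\ge1$ is a large absolute constant:
\begin{itemize}
\item[$\Gamma_1$:] all degrees are at most $2d$, $(AB)_{ii}\ge0.95d$ for all $i$, and $(AB)_{ik}\le0.55d$ for all $i\ne k$;
\item[$\Gamma_2$:] $\|W_A\|\le C_1$;
\item[$\Gamma_3$:] $\|(A-B)F\|_F\le34\sqrt{\delta_*dn}$ for every matrix $F$ whose $n$ rows are unit vectors.
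\end{itemize}
Each has probability $1-O(1/n)$. For $\Gamma_1$, apply \eqref{eq:chernoff} and a union bound: the degrees are $\Binom(n-1,q)$, the entry $(AB)_{ii}\sim\Binom(n-1,qs)$ has mean $(1-o(1))d$, and $(AB)_{ik}\sim\Binom(n-2,q^2)$ is dominated by $\Binom(n,q/2)$. For $\Gamma_2$, apply Theorem~\ref{thm:norm} and note that $\E A=q\ones\ones^\top-q\Id$. The event $\Gamma_3$ is treated in Lemma~\ref{lmm:noise}.

\subsection{Proof of Theorem~\ref{thm:alg}}

The theorem comes from Lemmas~\ref{lmm:true}--\ref{lmm:clean} below. The first of these rests on Lemmas~\ref{lmm:feature} and~\ref{lmm:noise}, and the second on Lemmas~\ref{lmm:feature}, \ref{lmm:spread} and~\ref{lmm:smallball}.

\begin{definition}
Let $X$ be a matrix with $n$ rows. A set $T\subset[n]$ is \emph{$\rho$-separated} for $X$ if $\|X_i-X_k\|>\rho$ for all distinct $i,k\in T$. The matrix $X$ is \emph{$(M,\rho)$-spread} if every $V\subset[n]$ has a $\rho$-separated subset of size at least $\min\{M,|V|-n/50\}$.
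\end{definition}

\begin{lemma}[True pairs]\label{lmm:true}
On $\Gamma_2\cap\Gamma_3$ we have $\|X^{(t)}-Y^{(t)}\|_F^2=O(n/\ell)$ for $0\le t\le3$.
\end{lemma}

\begin{lemma}[Fake pairs]\label{lmm:fake}
With probability $1-O(1/n)$, the matrix $X^{(2)}$ is $(e^{m^2},0.01)$-spread and the matrix $X^{(3)}$ is $(n,0.01)$-spread.
\end{lemma}

\begin{lemma}[Clean-up]\label{lmm:clean}
On $\Gamma_1\cap\Gamma_2$, if $\pi_0(i)\ne i$ for at most $n/10$ vertices $i$, then $\hat\pi$ is the identity.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Assume $\Gamma_1\cap\Gamma_2\cap\Gamma_3$ and the conclusion of Lemma~\ref{lmm:fake}. Put $\rho=0.01$. Let $V$ be the set of $i$ such that $\|X_i^{(t)}-Y_i^{(t)}\|\le\rho/2$ for both $t=2$ and $t=3$. By Lemma~\ref{lmm:true}, $|V|=n-o(n)$.

We first bound the set $V'=\{i\in V:i\notin L_i\}$. If $i\in V'$, then $\|X_i^{(2)}-Y_k^{(2)}\|\le\rho/2$ for all $k\in L_i$. So if $T\subset V'$ is $\rho$-separated for $X^{(2)}$, then the lists $L_i$, $i\in T$, are disjoint, and $|T|\le K_3<e^{m^2}$. Since $X^{(2)}$ is spread, $|V'|\le n/50+K_3$.

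Since $X^{(3)}$ is spread, $V\setminus V'$ contains a set $G$ that is $\rho$-separated for $X^{(3)}$ and satisfies $|G^c|\le n/25+o(n)\le n/20$. Every $i\in G$ lies in $V$ and in $L_i$, so
\[
\|X_i^{(3)}-Y^{(3)}_{\pi_0(i)}\|\le\rho/2 .
\]
By the triangle inequality and separation, $\pi_0$ is injective on $G$. Moreover, if $i\in G$ and $k=\pi_0(i)\in G$, then $\|X^{(3)}_i-X^{(3)}_k\|\le\rho$, and so $k=i$. Thus $\pi_0$ maps the wrongly matched vertices of $G$ injectively into $G^c$. It therefore makes at most $2|G^c|\le n/10$ errors, and Lemma~\ref{lmm:clean} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lmm:true} and Lemma~\ref{lmm:fake}}

The following notion takes the place of a coloring with $r$ classes of equal size.

\begin{definition}
An \emph{$r$-block} is a family of $r$ vectors whose Gram matrix has all its eigenvalues at least $1/2$. A matrix with $n$ rows is \emph{$r$-rich} if every collection of at least $n/4$ of its rows contains an $r$-block.
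\end{definition}

We will see that $W_A$ turns rich matrices into spread ones, and that $\phi_t$ turns spread matrices into rich ones. We use three lemmas, which are proved in Section~\ref{sec:aux}.

\begin{lemma}[Feature map]\label{lmm:feature}
Let $t\in\{1,2,3\}$ and $x,y\in\R^{K_{t-1}}$.
\begin{enumerate}
\item[(a)] $\|\phi_t(x)-\phi_t(y)\|\le\sqrt{p_t}\,(\|x-y\|+1/m)$.
\item[(b)] If $\|x\|,\|y\|\le R$ with $1\le R\le m$, and $\|x-y\|\ge\rho\ge2/m$, then
\[
|\ip{\phi_t(x)}{\phi_t(y)}|\le\exp\left(-\frac{p_t\rho^2}{128R^4}\right).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Noise]\label{lmm:noise}
The event $\Gamma_3$ has probability $1-O(1/n)$.
\end{lemma}

\begin{lemma}[Fixed features]\label{lmm:spread}
Let $F$ be a deterministic $r$-rich matrix. Let $\rho>0$ and $M\ge1$ satisfy $r\le\rho^2d$ and $\beta:=M(13\rho)^r\le1$. Then $W_AF$ is $(M,\rho)$-spread with probability at least $1-3^n\beta^{n/50}$.
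\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lmm:true}]
Let $\varepsilon_t=\|X^{(t)}-Y^{(t)}\|_F/\sqrt n$. On $\Gamma_3$ we have $\varepsilon_0\le34\sqrt{\delta_*}$. For $t\ge1$,
\[
X^{(t)}-Y^{(t)}=W_A\big(\phi_t(X^{(t-1)})-\phi_t(Y^{(t-1)})\big)+d^{-1/2}(A-B)\,\phi_t(Y^{(t-1)}).
\]
By $\Gamma_2$, Lemma~\ref{lmm:feature}(a) and $\Gamma_3$,
\[
\varepsilon_t\le C_1\sqrt{p_t}\,(\varepsilon_{t-1}+1/m)+34\sqrt{\delta_*}.
\]
Since $1/m\le\sqrt{\delta_*}$, this gives $\varepsilon_t^2=O(p_1p_2p_3\delta_*)=O(1/\ell)$ for all $t\le3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:fake}]
We show that $X^{(t)}$ is $(M_t,\rho_t)$-spread for $0\le t\le3$, with the parameters below. This suffices because $M_2=e^{m^2}$ and $M_3\ge n$. The last two columns recall $p_t$ and the bound on $N_t$ that follows from \eqref{eq:dims}.
\[
\begin{array}{c|ccc|cc}
t& r_t&\rho_t&M_t&p_t&\log N_t\\\hline
0&1&\ell^{-3}&\ell^2&&\\
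1&\ell^2&0.01&e^{r_1}&\ell^7&O(\ell)\\
2&m^2&0.01&e^{r_2}&\ell^2&O(\ell^8)\\
3&\lceil\log n\rceil&0.01&e^{r_3}&m\ell&(\log n)^{o(1)}
\end{array}
\]
In every row $r_t\le\rho_t^2d$ and $\rho_t\ge2/m$. For $t=1,2,3$ the table also gives
\begin{equation}\label{eq:params}
\log(3N_t)=o(r_t),\qquad r_t\le M_{t-1},\qquad \log(2r_t)=o(p_t\rho_{t-1}^2).
\end{equation}

\emph{The union bound.} The column $\ones$ is $1$-rich. By Lemma~\ref{lmm:spread}, $X^{(0)}$ is $(M_0,\rho_0)$-spread except with probability $3^n(13/\ell)^{n/50}\le e^{-n}$.

For $t\ge1$, let $\mathcal F_t$ be the set of $r_t$-rich matrices whose $n$ rows are values of $\phi_t$. This set is deterministic and has at most $N_t^n$ elements. Apply Lemma~\ref{lmm:spread} to each of them, with $\beta=(0.13e)^{r_t}\le e^{-r_t}$. We find that
\begin{equation}\label{eq:uniform}
W_AF\text{ is $(M_t,\rho_t)$-spread for every }F\in\mathcal F_t,
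\end{equation}
except with probability $(3N_te^{-r_t/50})^n$, which is at most $e^{-n}$ by \eqref{eq:params}. Assume from now on that these four events and $\Gamma_2$ hold. The rest of the proof is deterministic.

\emph{The induction.} Suppose that $X^{(t-1)}$ is $(M_{t-1},\rho_{t-1})$-spread. By \eqref{eq:uniform}, it is enough to show that $\phi_t(X^{(t-1)})$ is $r_t$-rich.

The matrix $X^{(t-1)}$ is $W_A$ times a matrix with unit rows, so $\|X^{(t-1)}\|_F\le C_1\sqrt n$. Hence at most $n/9$ of its rows have norm larger than $R=3C_1$. Take any set of at least $n/4$ indices and discard those of such rows. The remaining set $V$ satisfies $|V|-n/50\ge n/10\ge r_t$. Since also $M_{t-1}\ge r_t$, it has a $\rho_{t-1}$-separated subset of size $r_t$. By Lemma~\ref{lmm:feature}(b) and \eqref{eq:params}, the corresponding rows of $\phi_t(X^{(t-1)})$ are unit vectors whose pairwise inner products are at most $1/(2r_t)$ in absolute value. By Gershgorin's theorem they form an $r_t$-block.
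\end{proof}

\subsection{Proof of Lemmas~\ref{lmm:feature}, \ref{lmm:noise} and~\ref{lmm:spread}}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lmm:feature}]
Write $a=\ip{u(x)}{u(y)}\in[-1,1]$. Clipping is $1$-Lipschitz, and rounding moves a point by at most $1/(2m)$.

(a) The vector $u(x)$ is the projection of $(1,\bar x)$ onto the unit ball, and this projection is $1$-Lipschitz. So by \eqref{eq:kernel},
\[
\|\phi_t(x)-\phi_t(y)\|^2=2(1-a^{p_t})\le2p_t(1-a)=p_t\|u(x)-u(y)\|^2\le p_t\|\bar x-\bar y\|^2 .
\]
Finally, $\|\bar x-\bar y\|\le\|x-y\|+1/m$.

(b) No clipping occurs, so $\|\bar x-\bar y\|\ge\rho/2$. Both $1+\|\bar x\|^2$ and $1+\|\bar y\|^2$ are at most $4R^2$. Expanding $a^2$ and using Cauchy--Schwarz,
\[
1-a^2=\frac{\|\bar x-\bar y\|^2+\|\bar x\|^2\|\bar y\|^2-\ip{\bar x}{\bar y}^2}{(1+\|\bar x\|^2)(1+\|\bar y\|^2)}\ge\frac{\rho^2}{64R^4}.
\]
The claim follows from $|a|^{p_t}\le\exp(-p_t(1-a^2)/2)$.
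\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:noise}]
Let $D$ be either the upper or the lower triangular part of $A-B$. It suffices to show that, with probability $1-O(1/n)$, we have $\|DF\|_F\le17\sqrt{\delta_*dn}$ for all $F$ with unit rows. Let $h_i$ be the number of nonzero entries in row $i$ of $D$, and put $\Delta=12\delta_*d\ge1$.

The $h_i$ are independent binomials with mean at most $\Delta/6$. By \eqref{eq:chernoff-large}, $\prob{h_i=k}\le2^{-k}$ for $k>\Delta$. So $h_i^2\ones_{\{h_i>\Delta\}}$ has mean at most $\sum_kk^22^{-k}=6$ and bounded variance. By Chebyshev's inequality, $\sum_{i:h_i>\Delta}h_i^2\le7n$ with probability $1-O(1/n)$.

Given their positions, the nonzero entries of $D$ are independent uniform signs. For fixed $f\in\{\pm1\}^n$ the coordinates $(Df)_i$ are then independent, and $(Df)_i$ is a sum of $h_i$ such signs. By \eqref{eq:signs} and Markov's inequality,
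\[
\prob{\sum_{i:h_i\le\Delta}(Df)_i^2>8\Delta n}\le2^{n/2}e^{-2n}\le4^{-n}.
\]
Take a union bound over $f$, and use $|(Df)_i|\le h_i$ for the other rows. With probability $1-O(1/n)$,
\begin{equation}\label{eq:signbound}
\|Df\|^2\le15\Delta n\qquad\text{for all }f\in\{\pm1\}^n .
\end{equation}

Now fix $D$ satisfying \eqref{eq:signbound} and $F$ with unit rows. Let $g$ be a standard Gaussian vector and put $f_j=\operatorname{sign}\ip{g}{F_j}$. Then $F_j=\sqrt{\pi/2}\,\E[f_jg]$, and so $(DF)_i=\sqrt{\pi/2}\,\E[(Df)_i\,g]$. The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives
\[
\|DF\|_F^2\le\frac\pi2\,\E\|Df\|^2\le\frac{15\pi}2\Delta n\le17^2\delta_*dn.\qedhere
\]
\end{proof}

For Lemma~\ref{lmm:spread} we need a Bernoulli version of the Gaussian estimate in Section~\ref{sec:gaussian}.

\begin{lemma}[Small ball probability]\label{lmm:smallball}
Let the family $(v_j)_{j\in S}$ of vectors in $\R^K$ be a disjoint union of $r$-blocks, with $|S|\ge n/2$. Let $\xi_j$ be independent Bernoulli variables with mean $q$. If $\rho\ge\sqrt{r/d}$, then for every $z\in\R^K$,
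\[
\prob{\Big\|d^{-1/2}\sum_{j\in S}\xi_jv_j-z\Big\|\le\rho}\le(13\rho)^r .
\]
\end{lemma}

\begin{proof}
Call the vector inside the norm $Z$. Put $\lambda=\sqrt r/\rho$ and $\theta=\lambda/\sqrt d\le1$. Since $q\le1/2$,
\[
|\E e^{\mathrm ix\xi_j}|=\big(1-4q(1-q)\sin^2(x/2)\big)^{1/2}\le\psi(x):=e^{-q\sin^2(x/2)} .
\]
Let $g$ be an independent standard Gaussian vector in $\R^K$. Then
\begin{equation}\label{eq:fourier}
e^{-r/2}\,\prob{\|Z\|\le\rho}\le\E e^{-\lambda^2\|Z\|^2/2}=\E e^{\mathrm i\lambda\ip gZ}\le\E\prod_{j\in S}\psi(\theta\ip g{v_j}).
\end{equation}
Let $b\ge n/(2r)$ be the number of blocks. By H\"older's inequality, the right side is at most $\E\prod_{j\in J}\psi(\theta\ip g{v_j})^b$ for one of the blocks $J$.

The Gaussian vector $(\theta\ip g{v_j})_{j\in J}$ has covariance at least $\theta^2\Id/2$. So it has the law of $(y_j+\zeta_j)_{j\in J}$, where the $\zeta_j$ are independent $N(0,\theta^2/2)$ variables, independent of the vector $(y_j)$. Condition on $(y_j)$, which makes the $r$ factors independent.

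A unimodal density $f$ satisfies $\sum_{k\in\mathbb Z}f(x+2\pi k)\le\max f+1/(2\pi)$. Hence the density of $y_j+\zeta_j$ modulo $2\pi$ is at most $1/(\sqrt\pi\theta)+1/(2\pi)\le1/\theta$. The function $\psi$ has period $2\pi$, and $|\sin(x/2)|\ge|x|/\pi$ on $[-\pi,\pi]$. Therefore each factor has conditional mean at most
\[
\frac1\theta\int_{\R}e^{-bqx^2/\pi^2}\,dx=\frac{\pi^{3/2}}{\theta\sqrt{bq}}\le\sqrt{2\pi^3}\,\rho,
\]
where we used $\theta^2bq\ge1/(2\rho^2)$. By \eqref{eq:fourier}, $\prob{\|Z\|\le\rho}\le(\sqrt{2e\pi^3}\,\rho)^r\le(13\rho)^r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:spread}]
Write $X=W_AF$. Suppose that a set $V$ witnesses that $X$ is not $(M,\rho)$-spread, and take a maximal $\rho$-separated subset of $V$. It has fewer than $M$ elements and omits more than $n/50$ elements of $V$. By maximality, each omitted row is within distance $\rho$ of a chosen row. So there are disjoint sets $U,T\subset[n]$ with $|U|=\lceil n/50\rceil$ and $|T|\le M$, and a surjection $\tau:U\to T$, such that
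\begin{equation}\label{eq:star}
\|X_i-X_{\tau(i)}\|\le\rho\qquad\text{for all }i\in U .
\end{equation}
There are at most $3^nM^{|U|}$ triples $(U,T,\tau)$. It therefore suffices to show that for a fixed triple, \eqref{eq:star} has probability at most $(13\rho)^{r|U|}$.

At least $n-2|U|\ge3n/4$ indices lie outside $U\cup T$. Since $F$ is $r$-rich, we can remove $r$-blocks from these rows of $F$ one at a time until fewer than $n/4$ rows are left. The removed indices form a deterministic set $S$, disjoint from $U\cup T$, with $|S|\ge n/2$.

Condition on all edges and non-edges of $A$ except those between $U$ and $S$. This fixes the rows $X_k$ for $k\in T$. The rows $X_i$ for $i\in U$ become independent, and each is a fixed vector plus $d^{-1/2}\sum_{j\in S}A_{ij}F_j$. Applying Lemma~\ref{lmm:smallball} to each of them gives the required bound.
\end{proof}

\appendix

\section{Auxiliary results}\label{app:aux}

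A binomial variable $Z$ with mean $\mu$ satisfies the Chernoff bounds \cite[Theorems 4.4 and 4.5]{MU05}
\begin{align}
\prob{|Z-\mu|\ge\eta\mu}&\le2e^{-\eta^2\mu/3}, && 0<\eta<1,\label{eq:chernoff}\\
\prob{Z\ge x}&\le2^{-x}, && x\ge6\mu.\label{eq:chernoff-large}
\end{align}
If $Z$ is instead a sum of at most $\Delta$ independent uniform signs, and $\gamma\sim N(0,1)$ is independent of $Z$, then $\cosh x\le e^{x^2/2}$ gives
\begin{equation}\label{eq:signs}
\E e^{Z^2/(4\Delta)}=\E e^{\gamma Z/\sqrt{2\Delta}}\le\E e^{\gamma^2/4}=\sqrt2 .
\end{equation}

\begin{theorem}[{Special case of \cite[Theorem 5.2]{LR15}}]\label{thm:norm}
There is an absolute constant $C$ such that, if $nq\ge\log n$, the adjacency matrix $A$ of $G(n,q)$ satisfies $\|A-\E A\|\le C\sqrt{nq}$ with probability at least $1-1/n$.
\end{theorem}

\section{Analysis of the clean-up}\label{app:clean}

\begin{proof}[Proof of Lemma~\ref{lmm:clean}]
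Let $E_t=\{i:\pi_t(i)\ne i\}$, and suppose that $E=E_{t-1}$ has at most $n/10$ elements. For all $i$ and $k$,
\[
\Big|\sum_jA_{ij}B_{\pi_{t-1}(j)k}-(AB)_{ik}\Big|\le(A\ones_E)_i .
\]
On $\Gamma_1$ we have $(AB)_{ii}-(AB)_{ik}\ge0.4d$ for $k\ne i$. So every $i\in E_t$ satisfies $(A\ones_E)_i\ge d/5$, and hence
\[
(W_A\ones_E)_i=\frac{(A\ones_E)_i-q|E|}{\sqrt d}\ge\frac{\sqrt d}{10}.
\]
On $\Gamma_2$ it follows that
\[
|E_t|\le\frac{100}d\,\|W_A\ones_E\|^2\le\frac{100C_1^2}d\,|E|\le\frac{|E_{t-1}|}3 .
\]
By induction $|E_t|\le3^{-t}n/10$, which is less than $1$ for $t=\lceil\log n\rceil$.
\end{proof}

\end{document}
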